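# Auditing Exact Counts of Independent Bits Is Equivalent to Approximating Closest Lattice Vectors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agency that holds one confidential bit about each of $n$ people usually publishes counts. These may be the cells and margins of contingency tables, or answers to queries of the form "how many people in this group have the condition?" The membership of each group is public. When the published figures must be exact, the agency can protect individuals only by withholding some of them.

For disjoint groups the remedy is familiar: do not publish the count of a small group. Overlapping groups are much harder to judge, because several large counts may together expose one person. Nabar and Mishra [19] gave a rigorous treatment of this problem, requiring that a release barely change an attacker's belief about any individual. Their suppressor must know the distribution of the data and must sample data sets consistent with the released counts. They supplied samplers for two-way tables and left higher dimensions open. They also asked whether noise-free release could dispense with assumptions on the distribution and with sampling. Behind both questions lies a more basic one. Which collections of exact counts are safe, and can an efficient algorithm recognize them?

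We study this question for arbitrary collections of counts. Throughout, the private bits are independent, and each equals 1 with an unknown probability in $[\Delta,1-\Delta]$.

We first define the *crowd size* $\kappa$ of a collection of $k$ counts. It depends only on who is counted where, and for disjoint cells it is the population of the smallest cell. Up to a factor of $k$ and logarithms, the counts are safe exactly when $\Delta\kappa$ is large.

We then ask whether safe collections can be released efficiently. Say that a private algorithm has *slack* $s$ if it releases every collection that would remain safe for an attribute $s$ times rarer. Slack $O(n)$ is achieved by releasing nothing, and slack $O(k^2\log^2 n)$ is achievable with unlimited computation. Our main result, Theorem 5, says that for fixed privacy parameters:

> A randomized polynomial-time auditor with slack $\mathrm{poly}(k,\log n)$ exists if and only if the distance from a point to a lattice can be approximated, in randomized polynomial time, within some polynomial in the dimension.

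Such an approximation algorithm would break standard lattice-based cryptography. The "only if" direction holds even for slack $\mathrm{poly}(k)\,n^{0.99}$, and even when the only counts are the row, column and layer totals of one three-way table.

In more detail, our contributions are as follows.

- In Section 3, we illustrate the kind of attack that governs the problem: a linear combination of the counts, read modulo one.
- In Section 4, we show that crowd size characterizes privacy up to a factor nearly linear in $k$, and that this factor is unavoidable for crowd size.
- In Section 5, we give an auditor that is private against adaptive attackers. It samples no data sets and needs only the bound $\Delta$. We implement it using approximate closest vector computations in dimension $O(k\log^2 n)$.
- In Section 6.1, we prove the converse reduction for three-way tables. It also shows that the sampler needed in [19] is unlikely to exist in three dimensions.
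- In Section 6.2, we consider uniformly random queries on uniformly random data. With unlimited computation, $\Omega(n/\log^3 n)$ queries can be answered before the first denial. Under a subexponential learning with errors assumption, a polynomial-time auditor is likely to deny one of the first $\mathrm{polylog}(n)$.

## 2 Related Work

Much of the classical literature asks whether given answers determine a protected value. Gusfield [8] treats two-way tables by graph algorithms. Such questions become NP-hard or coNP-hard for three-way tables [11] and for Boolean sums [15], and De Loera and Onn [6] encode arbitrary bounded integer programs in three-way tables. These reductions choose the *answers* adversarially. They do not exclude an auditor that performs well on the answers that random data produce. In our reductions the data are uniformly random, and only the public structure is chosen.

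Simulatable auditing is due to Kenthapadi, Mishra and Nissim [14], who audit sums of real-valued data by sampling. Nabar et al. [18] measure utility by the time to the first denial on random queries, for real data and exact disclosure. Our privacy definition follows [19]. Approximate counting of cell-bounded two-way tables has recently been shown to be efficient in general [21], whereas our lower bounds concern three-way tables. Noiseless and distributional privacy [4, 2] also rely on the randomness of the data, and have been established for particular statistics. We know of no earlier criterion that is approximately necessary and sufficient for arbitrary overlapping Boolean counts, and of no earlier equivalence between auditing and a lattice problem.

Cryptographic barriers are known for differential privacy. Ullman [24] shows that answering $n^{2+o(1)}$ arbitrary counting queries, even approximately, is hard. For exact answers our barrier appears after polylogarithmically many random queries. The attack behind it uses Regev's encryption scheme [23], in the manner of the lossy and injective keys of Peikert and Waters [22]. The relation between lattice distance and statistical hiding goes back to Goldreich and Goldwasser [7]. The closest work in that direction is by Chung et al. [5], who study the complexity of deciding how much Gaussian noise smooths a lattice. Our noise is one bit per person, and our approximation factor must depend only polylogarithmically on the number of people.

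Several ingredients of the proofs are borrowed. The sum of squared distances to the integers is a standard tool in anticoncentration [9]. Entropy is used to bound the effect of shifting a random walk in [3], and the extraction of fair coins in Lemma 6 is Mineka's [17]. Our layers resemble the peeling of forests in [20] and of linear bases in [13]. Encoding binary arithmetic in a table follows the idea of [6].

## 3 Remainders Leak Information

Figure 1 shows the public populations of a $2\times2\times2$ table. Four cells contain 1000 people each, and Alice is alone in a fifth. The agency suppresses every interior value. It publishes only the number of people with the condition in each row, column and layer.

| | layer 0, column 0 | layer 0, column 1 | layer 1, column 0 | layer 1, column 1 |
|---|---|---|---|---|
| row 0 | 1000 | 0 | 0 | 1000 |
| row 1 | 0 | 1000 | 1000 | 1 (Alice) |

Figure 1: Cell populations of a table whose margins expose one individual.

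Every published count covers at least 2000 people. An audit by linear programming also finds nothing wrong. A change in Alice's bit can be offset by moving each large cell by one half, so her feasible range is typically all of $[0,1]$.

**The Attack:** Add the totals of row 1, column 1 and layer 1, divide by two, and keep the fractional part. Everyone in a large cell is counted twice or not at all, while Alice is counted three times. The result is $1/2$ if she has the condition and $0$ otherwise.

In general, an attacker may multiply the counts by arbitrary real numbers and read the sum modulo one. She succeeds if one person's contribution stands out from the others. We will see that, up to the slack described above, these are the only attacks that need to be considered.

## 4 Framework

### 4.1 Privacy Definition

The data set is $X\in\{0,1\}^n$, with $n\ge2$. A collection of $k$ counts is a public matrix $A\in\{0,1\}^{k\times n}$, and its answers are $AX$. Column $a_j$ of $A$ is the *signature* of individual $j$. A *$\Delta$-prior* is a distribution under which the bits are independent and $P(X_j=1)\in[\Delta,1-\Delta]$ for all $j$. We always take $0<\epsilon,\Delta\le1/2$ and $0<\delta\le1/4$.

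**Definition 1 (Privacy)** *An observation $M$ is a* breach *under the prior $D$ if, for some individual $i$ and some $v\in\{0,1\}$,*

$$\left|1-\frac{P_D(X_i=v\mid M)}{P_D(X_i=v)}\right|>\epsilon .$$

*It is* $(\epsilon,\delta,\Delta)$-private *if a breach has probability at most $\delta$ under every $\Delta$-prior. We call $A$ private if $AX$ is.*

A *suppressor* receives $A$ and publishes or withholds each count. It is private if its output is. An *auditor* receives the rows one at a time and answers or denies each. It is private if the view of every attacker making finitely many adaptive queries is private. It is *simulatable* if its decisions depend on the data only through earlier answers. Our auditors are simulatable, but our lower bounds do not assume this. Polynomial time means randomized time polynomial in $n$ and the number of queries.

**Definition 2 (Slack)** *An $(\epsilon,\delta,\Delta)$-private auditor or suppressor has* slack *$s=s(k,n)\ge1$ if, whenever a $k\times n$ matrix $A$ is $(\epsilon,\delta,\Delta/s)$-private, it releases all the counts of $A$ with probability at least $2/3$ on uniformly random data.*

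### 4.2 Crowd Size

Write $\|x\|$ for the distance from $x\in\mathbb R$ to the nearest integer, and $|v|$ for the Euclidean length of a vector. For $\theta\in\mathbb R^k$ and $S\subseteq[n]$, let

$$Q_S(\theta)=\sum_{j\in S}\|\theta\cdot a_j\|^2,\qquad Q=Q_{[n]},\qquad \mu(\theta)=\max_j\|\theta\cdot a_j\| .$$

**Definition 3 (Crowd Size)** *The* crowd size *of $A$ is*

$$\kappa(A)=\inf_{\theta:\ \mu(\theta)>0}\frac{Q(\theta)}{\mu(\theta)^2}.$$

We set $\kappa(0)=\infty$. Otherwise $1\le\kappa\le n$, and adding rows can only decrease $\kappa$. For disjoint cells, $\kappa$ is the population of the smallest nonempty cell. For the margins in Figure 1 it is 1.

**Theorem 1** *There is an absolute constant $C$ such that the following hold for every $A$ of rank $r\ge1$.*

*(a) If $\Delta\kappa(A)\ge C\,r\,\epsilon^{-2}\ln n\,\ln(n/\delta)$, then $A$ is $(\epsilon,\delta,\Delta)$-private.*

*(b) If $\Delta\kappa(A)<1/100$, then $A$ is not $(\epsilon,\delta,\Delta)$-private. In fact, under some $\Delta$-prior, one number $\theta\cdot AX \bmod 1$ predicts an unbiased bit $X_i$ with probability at least $24/25$.*

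All proofs are in the Appendix. The idea for (a) is that $k$ counts contain only $O(k\log n)$ bits, which limits the *total* leakage over all individuals. Measured in Hellinger distance, the leakage about individual $j$ is controlled by an average of $\|\theta\cdot a_j\|^2$, under a distribution on $\theta$ that is the same for everyone. A large crowd size therefore prevents the total from concentrating on one person.

The dependence on the rank cannot be reduced to $r^{1-\eta}$ for any $\eta>0$.

**Theorem 2** *There is a constant $\Delta_0>0$ and, for infinitely many $k$, a matrix with $k$ rows, $n=O(k^3)$ and $\kappa=\Omega(k)$, such that under some $\Delta_0$-prior its answers reveal $X_1$ with probability $1-o(1)$.*

### 4.3 Lattice Problems

An instance of $\mathrm{GapCVP}_\gamma$ consists of a basis of a lattice in $\mathbb Q^d$, a target in $\mathbb Q^d$ and a radius $\ell>0$. It is a YES instance if the target is within distance $\ell$ of the lattice, and a NO instance if the distance exceeds $\gamma\ell$. No polynomial-time algorithm is known for any polynomial $\gamma=\gamma(d)$. For $\gamma$ a large enough multiple of $\sqrt d$, the problem is in $\mathrm{NP}\cap\mathrm{coNP}$ [1], so it is not expected to be NP-hard.

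Only Theorem 7 uses learning with errors (LWE) [23]. Given $n$ and $d\le n$, let $q$ be the least power of two exceeding $4nd$. Consider $n$ samples

$$(c_j,\ c_j\cdot\sigma+e_j)\in\mathbb Z_q^{d+1},$$

where $\sigma$ and the $c_j$ are uniform, and the $e_j$ are independent draws from an efficiently sampleable distribution on the integers in $[-d,d]$. We say that *LWE is hard in dimension $d(n)$* if, for some such error distribution, every $\mathrm{poly}(n)$-time algorithm has advantage $o(1)$ in distinguishing these samples from uniform ones.

The usual assumption with polynomial modulus gives this for $d=\lceil n^\eta\rceil$ and every $0<\eta<1$. The assumption of subexponential hardness with subexponential modulus gives it for $d=\lceil\ln^\beta n\rceil$ and some constant $\beta$.

## 5 Algorithms for Auditing

### 5.1 An Auditor from Any Estimator

Theorem 1 concerns a fixed matrix, whereas an attacker can choose each query after seeing earlier answers. We handle this by raising the threshold. With $C$ as in Theorem 1, put

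$$\tau(k)=\frac{C\,k\ln n}{\Delta\epsilon^2}\,\ln\frac{2n(2n+2)^k}{\delta}.$$

The auditor may use any estimator $\hat\kappa$ that is a lower bound on $\kappa$. A randomized estimator is run with fresh public coins, and with failure probability at most $\delta/(4t^2)$ on the $t$-th query.

**Algorithm 1** Auditor

1. On receiving a query, append it to the previously answered queries to form a matrix $A$, with $k$ rows.
2. If $\hat\kappa(A)\ge\tau(k)$, answer exactly. Otherwise deny.

**Theorem 3** *Algorithm 1 is simulatable and $(\epsilon,\delta,\Delta)$-private. If the estimator satisfies $\kappa/F(k,n)\le\hat\kappa\le\kappa$, with $F$ nondecreasing in $k$, then the auditor has slack $100\Delta\,\tau(k)F(k,n)$.*

For fixed privacy parameters, the exact value of $\kappa$ gives slack $O(k^2\log^2n)$.

### 5.2 Estimating the Crowd Size

It remains to estimate $\kappa$. We first show that a person is protected when her signature is a short integer combination of the signatures in the population.

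**Short Relations:** Let $S$ be a set of individuals with weights $w_j>0$. For $a\in\mathbb Z^k$, define

$$\rho_S(a)=\min\Big\{\Big(\sum_{j\in S}z_j^2/w_j\Big)^{1/2}:\ z\in\mathbb Z^S,\ \sum_{j\in S}z_ja_j=a\Big\}.$$

Let $\lambda_S(a)$ be the least $\lambda\ge0$ such that $\|\theta\cdot a\|^2\le\lambda^2\sum_{j\in S}w_j\|\theta\cdot a_j\|^2$ for all $\theta$. Either quantity may be infinite.

**Lemma 1** *For nonempty $S$, we have $\lambda_S(a)\le\rho_S(a)\le8|S|^2\lambda_S(a)$.*

Integer linear algebra decides whether $\rho_S(a)$ is finite. If it is, $\rho_S(a)$ is the distance from a point to a lattice in dimension $|S|$, and the instance is rational when the weights are powers of 4. Thus an algorithm for $\mathrm{GapCVP}_{d^c}$, run at geometrically increasing radii, gives an estimate

$$\rho_S\le\hat\rho_S\le\Gamma\rho_S,\qquad \Gamma=\mathrm{poly}(|S|).$$

**Reducing the Dimension:** Taking $S=[n]$ would lose a power of $n$, which is useless because $\kappa\le n$. We instead find a small weighted population that behaves like the whole one. Put $m=\lceil k\log_2(n+1)\rceil$ and $J=1+\lfloor\log_4n\rfloor$. Let $\Gamma\ge1$ be valid for all dimensions up to $mJ$.

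**Algorithm 2** Estimate

1. Discard individuals whose signature is zero. If none remain, return $\infty$.
2. Partition the rest into layers $B_1,B_2,\dots$. To form the next layer, start with $B=\emptyset$ and scan the unassigned individuals. Add $j$ to $B$ whenever $\hat\rho_B(a_j)>\Gamma\sqrt m$, using unit weights.
3. Let $S=B_1\cup B_4\cup B_{16}\cup\cdots$, and give each member of $B_{4^u}$ weight $4^u$.
4. Return $\hat\kappa=\big(J\,\Gamma^2m^2\max_j\hat\rho_S(a_j)^2\big)^{-1}$.

**Theorem 4** *If $\mathrm{GapCVP}_{d^c}$ is solvable in randomized polynomial time for some constant $c$, then Algorithm 2 runs in polynomial time and, with arbitrarily high probability, returns a value with $\kappa/\mathrm{poly}(k,\log n)\le\hat\kappa\le\kappa$.*

## 6 Utility

We now show that the lattice computation cannot be avoided by any auditor with comparable utility. In this section $\epsilon$, $\delta$ and $\Delta$ are fixed constants.

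### 6.1 Three-Way Tables

In a three-way table each individual has a public row, column and layer. By its *margins* we mean the totals of the private bit over each row, each column and each layer. We first put the lattice problem in a convenient form.

**Lemma 2** *Let $1\le N\le2^d$ be an integer. In polynomial time, an instance of $\mathrm{GapCVP}_{6N\sqrt d}$ can be either solved or converted into nonnegative integers $t,g_1,\dots,g_m<2^h$, with $m,h=O(d^2)$, such that:*

- *for a YES instance, $t=\sum_iz_ig_i$ for some $z\in\{-1,0,1\}^m$;*
- *for a NO instance, this equation has no integer solution with all $|z_i|\le N$.*

**Constructing the Table:** Label the rows, the columns and the layers by the set

$$V=\{2^u:0\le u<h\}\ \cup\ \{v\bmod2^u:\ v\in\{t,g_1,\dots,g_m\},\ 0\le u\le h\}.$$

Put $N$ people in each cell $(x,y,z)\in V^3$ with $x=y+z$. For each $i$, put $N$ further people in the cell $(g_i,0,0)$. Call all these cells *crowded*. Finally, put Alice in the cell $(t,0,0)$. There are $k=3|V|=O(mh)$ margins and at most $N(|V|^2+m)+1$ people.

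**Lemma 3** *For a YES instance, the margins have crowd size at least $N/(10h(m+1))^2$. For a NO instance, they determine Alice's bit on every data set.*

Combining this construction with Sections 4 and 5 gives our main result.

**Theorem 5** *Fix $0<\epsilon,\Delta\le1/2$ and $0<\delta\le1/4$. The following are equivalent.*

1. *There is a polynomial-time $(\epsilon,\delta,\Delta)$-private simulatable auditor for arbitrary counts with slack $\mathrm{poly}(k,\log n)$.*
2. *For some $0<\eta<1$, there is a polynomial-time $(\epsilon,\delta,\Delta)$-private suppressor for the margins of three-way tables with slack $\mathrm{poly}(k)\,n^{1-\eta}$.*
3. *For some constant $c$, $\mathrm{GapCVP}_{d^c}$ is solvable in randomized polynomial time.*

In particular, a suppressor for three-way tables with slack $n^{0.99}$ would yield an auditor for all counts whose slack depends only polylogarithmically on $n$.

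The same tables apply to the sampling problem left open in [19]. Even finding one consistent data set is hard, and even when the margins come from the prior.

**Corollary 1** *Suppose that a polynomial-time algorithm, given the cell populations of any three-way table and the margins of a uniformly random data set, finds a Boolean data set with those margins with probability at least $0.9$. Then statement 3 of Theorem 5 holds.*

### 6.2 Random Queries

The tables above are specially constructed, so one might hope that typical queries are easier. Following [18], we draw each query independently and uniformly from all subsets of the population, and ask when the first denial occurs. We take $\Delta=1/2$, so that the prior is uniform.

**Theorem 6** *There is a constant $c>0$ and an $(\epsilon,\delta,1/2)$-private simulatable auditor, with no bound on its running time, that answers all of the first $cn/\ln^3n$ random queries with probability $1-o(1)$.*

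**Theorem 7** *Suppose that LWE is hard in dimension $d=d(n)$, and let $k=(d+1)\log_2q=O(d\log n)$. Every polynomial-time $(\epsilon,\delta,1/2)$-private auditor denies one of the first $k$ random queries with probability at least $1-\delta-o(1)$.*

The first denial is thus likely to come within $n^\eta$ queries, for every $\eta>0$, under the usual assumption. It is likely to come within $\mathrm{polylog}(n)$ queries under the subexponential one. The denied queries are almost always harmless. The auditor must deny them because it cannot tell them from queries with which an efficient attacker reads a chosen person's bit.

## 7 Conclusions and Future Work

For independent bits, crowd size gives an approximate description of the collections of exact counts that are safe to publish. Releasing these collections efficiently, with slack $\mathrm{poly}(k,\log n)$, is possible exactly when lattice distances can be approximated within a polynomial factor.

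Our results have limits. The criterion removes the need to know the prior and to sample from it, but it still assumes independence and a bound $\Delta$. It would be valuable to allow correlations, such as those within households. The factor $r$ in Theorem 1 is needed for some collections but is wasteful for others, including disjoint cells, and a different criterion might lose only logarithmic factors. Finally, our hard tables have many empty cells. We do not know how far efficient suppression extends to tables in which most cells are populated.

## 8 Appendix

**Rescaling:** If $0<\mu(\theta)<1/4$, then doubling $\theta$ doubles every $\|\theta\cdot a_j\|$. When comparing $Q_S(\theta)$ with $\mu(\theta)^2$, we may therefore assume that $\mu(\theta)\ge1/4$.

**Shift Distance:** For a finitely supported random vector $Y\in\mathbb Z^k$ with mass function $f$, let

$$h_Y(a)^2=\sum_y\Big(\sqrt{f(y)}-\sqrt{f(y-a)}\Big)^2 .$$

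The function $h_Y$ is even and subadditive. It bounds the total variation distance between $Y$ and $Y+a$ from above. It does not increase when an independent vector is added to $Y$. We write $Y_S=\sum_{j\in S}X_ja_j$.

**Lemma 4** *Under any $\Delta$-prior,*

$$\sum_{j\in S}h_{Y_{S\setminus\{j\}}}(a_j)^2\le\frac{2k\ln(n+1)}{\Delta}.\tag{1}$$

*Moreover, if $a\in\mathbb Z^k$ and $Q_S(\theta)\ge K\|\theta\cdot a\|^2$ for all $\theta$, then $h_{Y_S}(a)^2\le5k\ln(n+1)/(\Delta K)$.*

*Proof.* Let $f$ be the law of $Y_S$, and let $f_0,f_1$ be its laws given $X_j=0,1$. Relative entropy satisfies $\mathrm{KL}(g\,\|\,f)\ge|\sqrt g-\sqrt f|^2$. Hence

$$I(X_j;Y_S)\ \ge\ \Delta\Big(|\sqrt{f_0}-\sqrt f|^2+|\sqrt{f_1}-\sqrt f|^2\Big)\ \ge\ \frac\Delta2\,|\sqrt{f_0}-\sqrt{f_1}|^2=\frac\Delta2\,h_{Y_{S\setminus\{j\}}}(a_j)^2 .$$

The bits are independent, so $\sum_jI(X_j;Y_S)\le H(Y_S)\le k\ln(n+1)$. This proves (1).

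Let $\nu$ be the measure on $[0,1)^k$ with density $\big|\sum_y\sqrt{f(y)}\,e^{2\pi i\theta\cdot y}\big|^2$. By Parseval's identity, for every $b\in\mathbb Z^k$,

$$h_{Y_S}(b)^2=\int4\sin^2(\pi\theta\cdot b)\,d\nu(\theta).$$

Since $16\|x\|^2\le4\sin^2(\pi x)\le4\pi^2\|x\|^2$, we obtain

$$h_{Y_S}(a)^2\le\frac{4\pi^2}{K}\int Q_S\,d\nu\le\frac{\pi^2}{4K}\sum_{j\in S}h_{Y_S}(a_j)^2 .$$

Now use $h_{Y_S}\le h_{Y_{S\setminus\{j\}}}$, inequality (1), and $\pi^2/2<5$. ∎

**Lemma 5** *Let $A\neq0$, let $k\le n$, and let $T\ge1$ be an integer with $\kappa\ge768\,Tk\ln(n+1)$. Then $[n]$ can be partitioned into $T$ groups $S$, each satisfying $Q_S(\theta)\ge\kappa\,\mu(\theta)^2/(4T)$ for all $\theta$.*

*Proof.* Assign individuals to groups independently and uniformly. Consider the grid of spacing $1/(kn)$ in $[0,1)^k$, which has at most $n^{2k}$ points. For a group $S$ and a grid point $\theta'$ with $Q(\theta')\ge\kappa/32$, the Chernoff bound gives

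$$P\big(Q_S(\theta')<Q(\theta')/(2T)\big)\le e^{-\kappa/(256T)}\le(n+1)^{-3k}.$$

Since $T\le\kappa\le n$, some partition avoids all these events.

Now take $\theta\in[0,1)^k$ with $\mu(\theta)\ge1/4$, so that $Q(\theta)\ge\kappa/16$. Rounding $\theta$ down to the grid changes each $\|\theta\cdot a_j\|^2$ by at most $1/n$. It thus changes $Q$ and each $Q_S$ by at most 1, and the rounded point has $Q\ge\kappa/32$. Therefore

$$Q_S(\theta)\ge\frac{Q(\theta)-1}{2T}-1\ge\frac{Q(\theta)}{4T}\ge\frac{\kappa\,\mu(\theta)^2}{4T}.$$

Periodicity and rescaling cover all other $\theta$. ∎

**Lemma 6** *Fix a $\Delta$-prior. Suppose that there are $T$ disjoint groups $S$, none containing $i$, each with $h_{Y_S}(a_i)\le1/2$. Then $AX$ is a breach for individual $i$ with probability at most $\frac{10}{\epsilon\Delta}e^{-\epsilon^2T/200}$.*

*Proof.* Write $a=a_i$. Let $f$ be the law of one group's sum, and put $g(y)=\min\{f(y),f(y+a)\}$. The total mass of $g$ is at least $1/2$, and

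$$f(y)\ge\tfrac12\big(g(y)+g(y-a)\big).$$

After normalization, the right side is the law of a random vector plus $\xi a$, where $\xi$ is an independent fair bit. So $f$ is a mixture that gives weight $1/2$ to such a law.

Applying this to every group, we can write $AX=W+(X_i+B)a$. Here $(W,R,B)$ is independent of $X_i$, the number $R$ of fair bits is $\mathrm{Bin}(T,1/2)$, and given $(W,R)$ their sum $B$ is $\mathrm{Bin}(R,1/2)$.

Put $U=X_i+B$ and $Z=(W,R,U)$. Given $Z$, the likelihood ratio between $X_i=1$ and $X_i=0$ is $U/(R+1-U)$. Call $Z$ *good* if

$$R\ge T/4\qquad\text{and}\qquad\big|U-(R+1)/2\big|\le\epsilon(R+1)/10 .$$

For good $Z$, the likelihood ratio and its reciprocal are at most $1+\epsilon/2$. Both posterior-to-prior ratios are then within $\epsilon/2$ of 1. For any $Z$, they are within $1/\Delta$ of 1.

Given $R$, the mass function of $U$ is at most twice that of $\mathrm{Bin}(R+1,1/2)$. By Hoeffding's inequality, $Z$ is bad with probability at most

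$$e^{-T/8}+4e^{-\epsilon^2T/200}\le5e^{-\epsilon^2T/200}.$$

Since $AX$ is a function of $Z$, a ratio given $AX$ is the conditional expectation of the ratio given $Z$. A breach for $i$ therefore requires $P(Z\text{ bad}\mid AX)>\epsilon\Delta/2$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1:** (a) Keep only $r$ rows that span the row space. This changes neither the information in $AX$ nor the set of vectors $A^{\mathsf T}\theta$, so we may assume $k=r\le n$. For large $C$, the hypothesis implies $1/(\epsilon\Delta)\le\kappa\le n$. Put

$$T=1+\Big\lceil\frac{200}{\epsilon^2}\ln\frac{10n}{\epsilon\Delta\delta}\Big\rceil=O\big(\epsilon^{-2}\ln(n/\delta)\big).$$

For large $C$, we have $\Delta\kappa\ge384\,Tk\ln(n+1)$, so Lemma 5 applies. By Lemma 4 with $K=\kappa/(4T)$, each of its groups satisfies $h_{Y_S}(a_i)\le1/2$ for every $i$. Apply Lemma 6 to the $T-1$ groups that do not contain $i$. A breach for $i$ has probability at most $\delta/n$, and we sum over $i$.

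(b) Choose $\theta$ with $\Delta Q(\theta)<\mu^2/100$, where $\mu=\mu(\theta)=\|\theta\cdot a_i\|$. Let $X_i$ be unbiased, and let every other bit equal 1 with probability $\Delta$. Let $\phi_j\in[-1/2,1/2]$ be congruent to $\theta\cdot a_j$ modulo one. Then

$$\theta\cdot AX\equiv X_i\phi_i+\sum_{j\ne i}X_j\phi_j\pmod 1 .$$

The last sum has variance less than $\mu^2/100$. By Chebyshev's inequality, it is at distance less than $\mu/2$ from its mean with probability at least $24/25$. In that event, subtracting the mean and choosing the nearer of $0$ and $\phi_i$ on the circle recovers $X_i$.

From a private observation, however, an unbiased bit can be guessed with probability at most

$$(1-\delta)\frac{1+\epsilon}{2}+\delta\le\frac{13}{16}.\tag{2}$$

Hence $A$ is not private. ∎

**Proof of Theorem 2:** For a small constant $c\in(0,1)$ and all large $m$, there is a matrix $G\in\mathbb F_2^{m\times2m}$ whose row space and kernel both have minimum nonzero weight at least $cm$. A random matrix has this property by a union bound.

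Take $2m$ individuals with bits $x=(X_1,\dots,X_{2m})$. For each row $u$ of $G$, add three new groups $E_1,E_2,E_3$ of $10^4m^3$ people each. Add three counts, over $E_1\cup E_2$, over $E_2\cup E_3$, and over $E_1\cup E_3$ together with the support of row $u$. Thus $k=3m$. Only the support of row $u$ is counted an odd number of times, so the answers reveal $Gx$ modulo 2. If every bit is 1 with probability $\Delta_0=c/8$, then with probability $1-o(1)$ the vector $x$ has weight below $cm/2$. It is then the unique lightest solution.

As described, this construction has $O(m^4)$ people. We show that groups of only $N=10^4m^2$ people suffice, which gives the stated $n=O(k^3)$ and does not affect the attack.

Let $\mu(\theta)\ge1/4$, and suppose that $Q(\theta)<m$. Let $e_1,\dots,e_{3m}$ be the values of $\|\theta\cdot a\|$ on the added groups. Then $N\sum_le_l^2<m$, so $\sum_le_l<\sqrt3/100$ by Cauchy–Schwarz. Let $\alpha_u,\beta_u,\gamma_u$ be the coefficients of $\theta$ on the three counts of row $u$. From

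$$2\gamma_u=(\alpha_u+\gamma_u)+(\beta_u+\gamma_u)-(\alpha_u+\beta_u),$$

there are integers $y_u$ with $\sum_u|\gamma_u-y_u/2|<1/100$. For $j\le2m$, the number $\theta\cdot a_j$ is therefore within $1/100$ of $(y^{\mathsf T}G)_j/2$ modulo one. Since $\mu(\theta)\ge1/4$, the vector $y^{\mathsf T}G$ is nonzero modulo 2. It has at least $cm$ odd entries, so $Q(\theta)\ge cm/5$. Thus $Q(\theta)\ge cm/5$ whenever $\mu(\theta)\ge1/4$, and $\kappa\ge4cm/5$. ∎

**Proof of Theorem 3:** The decisions do not use the data, so the auditor is simulatable. The probability that the estimator ever fails is at most $\sum_t\delta/(4t^2)<\delta/2$.

Fix a $\Delta$-prior and the coins of both parties. The interaction is now a decision tree that branches only at answered queries. It has at most $(n+1)^k$ leaves with exactly $k$ answers. A leaf with answered matrix $A$ and answers $y$ is reached precisely when $AX=y$.

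Suppose that this leaf is a breach and that $\kappa(A)\ge\tau(k)$. Then $y$ is a breaching answer for the fixed matrix $A$. By Theorem 1(a), the leaf has probability at most $(\delta/2)(2n+2)^{-k}$. Summing over leaves and over $k\ge1$ gives at most $\delta/2$. Any other breaching leaf requires a failure of the estimator. This proves privacy.

If $A$ is $(\epsilon,\delta,\Delta/s)$-private, then $\kappa(A)\ge s/(100\Delta)$ by Theorem 1(b). The same bound holds for every initial set of its rows. For the stated $s$, every test passes unless the estimator fails. ∎

**Proof of Lemma 1:** If $a=\sum z_ja_j$, then $\|\theta\cdot a\|\le\sum|z_j|\,\|\theta\cdot a_j\|$. Cauchy–Schwarz gives $\lambda\le\rho$.

For the converse, recall that every homomorphism from a subgroup of $\mathbb Z^k$ to $\mathbb R/\mathbb Z$ extends to $\mathbb Z^k$, and so has the form $b\mapsto\theta\cdot b$. If $a$ is outside the subgroup generated by the $a_j$ with $j\in S$, some homomorphism vanishes on that subgroup but not on $a$. Then $\lambda=\infty$.

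Otherwise, let $z^0$ be an integer solution, and put

$$x=(z_j^0/\sqrt{w_j})_{j\in S},\qquad L=\Big\{(z_j/\sqrt{w_j})_{j\in S}:\ z\in\mathbb Z^S,\ \sum z_ja_j=0\Big\}.$$

Then $\rho=\mathrm{dist}(x,L)$, which we may assume is positive.

We use the following theorem of Håstad [10]. For a lattice $L$ of rank $s$ and a point $x'\notin L$ in its span, there is a nonzero $v$ in that span with

$$v\cdot L\subseteq\mathbb Z\qquad\text{and}\qquad\frac{\|v\cdot x'\|}{|v|}\ge\frac{\mathrm{dist}(x',L)}{6s^2+1}.$$

Write $x=x'+x''$, with $x'$ in the span of $L$ and $x''$ orthogonal to it. If $x''\neq0$, a small multiple $v$ of $x''$ has $v\cdot L=\{0\}$ and $\|v\cdot x\|/|v|=|x''|$. Since $\rho\le\mathrm{dist}(x',L)+|x''|$, one of these two choices of $v$ satisfies $\|v\cdot x\|\ge\rho|v|/(8|S|^2)$.

Because $v\cdot L\subseteq\mathbb Z$, the assignment $a_j\mapsto v_j/\sqrt{w_j}\bmod1$ respects all integer relations. It is therefore given by some $\theta$. For this $\theta$ we have $\|\theta\cdot a\|=\|v\cdot x\|$ and $\sum w_j\|\theta\cdot a_j\|^2\le|v|^2$. Hence $\lambda\ge\rho/(8|S|^2)$. ∎

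**Proof of Theorem 4:** By repetition, we may assume that all calls to the lattice algorithm succeed. Each layer is nonempty, since $\rho_\emptyset(a)=\infty$ for $a\ne0$.

We claim that the signatures in a layer always have distinct subset sums. These sums lie in $\{0,\dots,n\}^k$, so the claim implies $|B|\le m$. Suppose that it holds when $j$ is about to be added. Then $\rho_B(a_j)>\sqrt m\ge\sqrt{|B|}$, so $a_j$ is not a $\{-1,0,1\}$-combination of the signatures in $B$. The claim therefore persists. In particular, all lattice instances have dimension at most $mJ$.

If $j$ is passed over while $B_t$ is formed, then $\|\theta\cdot a_j\|^2\le\Gamma^2m\,Q_{B_t}(\theta)$ by Lemma 1. With $G=\Gamma^2m^2$, this gives

$$Q_{B_{t'}}\le G\,Q_{B_t}\qquad\text{whenever }t\le t'.$$

Let $\tilde Q=\sum_u4^uQ_{B_{4^u}}$. Comparing the layers in $[4^u,4^{u+1})$ with layer $4^u$ gives $Q\le3G\tilde Q$. Comparing layer $4^u$ with each of the first $4^u$ layers gives $4^uQ_{B_{4^u}}\le GQ$, and so $\tilde Q\le JGQ$.

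Put $\lambda=\max_j\lambda_S(a_j)$. Then $\lambda^{-2}=\inf_\theta\tilde Q/\mu^2$, and hence

$$\frac1{JG\lambda^2}\le\kappa\le\frac{3G}{\lambda^2}.$$

By Lemma 1, $\lambda\le\max_j\hat\rho_S(a_j)\le8(mJ)^2\Gamma\lambda$. It follows that

$$\hat\kappa\le\kappa\le192\,JG^2(mJ)^4\Gamma^2\,\hat\kappa,$$

and the factor on the right is $\mathrm{poly}(k,\log n)$. ∎

**Proof of Lemma 2:** Let $\gamma=6N\sqrt d$. We first use standard preprocessing to reduce all numbers to $O(d)$ bits. Scale the radius to 1 and compute an LLL-reduced basis [16]. Its Gram–Schmidt vectors satisfy $|b^*_{i+1}|^2\ge|b^*_i|^2/2$, and its Gram–Schmidt coefficients are at most $1/2$ in absolute value.

While the last Gram–Schmidt vector is longer than 2, at most one coefficient of the last basis vector can give a lattice point within distance 1 of the target. Translate the target by the nearest such multiple, and delete that basis vector. This preserves YES instances and does not decrease the distance.

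Next, while the first basis vector is shorter than 1, project the lattice and the target orthogonally to it. Each projection lowers the squared distance by between 0 and $1/4$. If no basis vectors remain, the instance is solved.

Otherwise the basis is still reduced, its first Gram–Schmidt length is at least 1, and its last is at most 2. All its Gram–Schmidt lengths, and hence all its singular values, lie between $2^{-O(d)}$ and $2^{O(d)}$. If the target is more than 1 from the span, answer NO. If not, translate it by a lattice vector so that its length is $2^{O(d)}$. A closest lattice vector now has coefficients of size $2^{O(d)}$.

Round the basis and the target to a sufficiently fine precision $2^{-O(d)}$. The same bounds hold for the rounded instance, so the distance changes by at most 1. It is now at most 2 in the YES case, and more than $\gamma-\sqrt d-1\ge4N\sqrt d$ in the NO case.

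Clearing denominators gives an integer basis $(b_i)$, target $t$ and radius $\ell$, all with $O(d)$-bit entries. In the YES case, $t=\sum y_ib_i+e$ with $|e|\le\ell$ and $|y_i|<2^H$, for a known $H=O(d)$. In the NO case, the distance exceeds $2N\sqrt d\,\ell$.

Let $g_1,\dots,g_m$ list the vectors $2^ub_i$ for $0\le u<H$, together with the coordinate vectors multiplied by each power of two between 1 and $\ell$. In the YES case, binary expansions express $t$ as a $\{-1,0,1\}$-combination of them. Any integer combination with coefficients at most $N$ in absolute value is within $2N\sqrt d\,\ell$ of the lattice. In the NO case, none of these equals $t$.

Finally, replace each vector $v$ by the integer $\sum_iv_iW^i$. Here $W=2^{O(d)}$ exceeds twice the absolute value of every entry of $t-\sum z_ig_i$ for all $|z_i|\le2^d$. This preserves the solutions in that range. Taking absolute values only changes the signs of the coefficients. ∎

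**Proof of Lemma 3:** For a NO instance, multiply each row total by its label, multiply each column and layer total by minus its label, and add. A person in cell $(x,y,z)$ contributes her bit times $x-y-z$. The result is $X_{\mathrm{Alice}}\,t+\sum_in_ig_i$, with $0\le n_i\le N$. Two data sets that had equal margins and disagreed on Alice would give $t=\sum z_ig_i$ with all $|z_i|\le N$, which is impossible.

For a YES instance, write $a(x,y,z)$ for the signature of a cell, and put $[x]=a(x,0,0)-a(0,0,0)$. Define the *cost* of a vector as the least sum of absolute coefficients in an integer combination of crowded signatures that equals it. Each $[g_i]$ has cost at most 2. Whenever $x=y+z$ in $V$, the vector

$$[x]-[y]-[z]=a(x,y,z)-a(y,y,0)-a(z,0,z)+a(0,0,0)\tag{3}$$

has cost at most 4.

For $v\in\{t,g_1,\dots,g_m\}$ with binary digits $v_u$, put $\beta(v)=\sum_{u<h}v_u[2^u]$. Adding the digits one at a time and using (3) shows that $[v]-\beta(v)$ has cost at most $4h$. Since $t=\sum z_ig_i$ with $|z_i|\le1$, we have

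$$\beta(t)-\sum_iz_i\beta(g_i)=\sum_{u<h}c_u[2^u],\qquad|c_u|\le m+1,\qquad\sum_{u<h}c_u2^u=0 .$$

The carries $q_u=2^{-u-1}\sum_{u'\le u}c_{u'}2^{u'}$ are integers of absolute value at most $m+1$. They satisfy $c_u=2q_u-q_{u-1}$ and $q_{-1}=q_{h-1}=0$. Hence

$$\sum_{u<h}c_u[2^u]=\sum_{u<h-1}q_u\big(2[2^u]-[2^{u+1}]\big),$$

which has cost at most $4h(m+1)$ by (3).

Adding these costs, Alice's signature $a(0,0,0)+[t]$ has cost at most $1+2m+8h(m+1)\le10h(m+1)$. Every crowded signature $a$ is shared by at least $N$ people, so $\|\theta\cdot a\|\le\sqrt{Q(\theta)/N}$. It follows that $\mu(\theta)\le10h(m+1)\sqrt{Q(\theta)/N}$ for all $\theta$. ∎

**Proof of Theorem 5:** Statement 3 implies statement 1 by Theorems 3 and 4. Statement 1 implies statement 2 by submitting the margins to the auditor in a fixed order.

Assume statement 2, with slack $s$. Apply Lemmas 2 and 3 with $N=d^b$, for a large integer constant $b$. The finitely many dimensions that are too small for the estimates below can be solved exactly in polynomial time [12]. We have $k\le\mathrm{poly}(d)$ and $n\le N\,\mathrm{poly}(d)$, where the polynomials do not depend on $b$. For a YES instance, therefore,

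$$\frac{\Delta}{s}\,\kappa\ \ge\ \frac{N^\eta}{\mathrm{poly}(d)}.$$

For large $b$, this exceeds the threshold in Theorem 1(a), so the margins are $(\epsilon,\delta,\Delta/s)$-private.

Draw a uniformly random data set and run the suppressor. For a YES instance, it releases all margins with probability at least $2/3$. For a NO instance, releasing all margins is always a breach, so it happens with probability at most $\delta\le1/4$. Repetition decides $\mathrm{GapCVP}_{6N\sqrt d}$ in randomized polynomial time. ∎

**Proof of Corollary 1:** Use the same tables, with $N=\mathrm{poly}(d)$ large enough that YES instances are $(1/2,1/4,1/2)$-private. Draw uniform data, give the margins to the algorithm, and check whether its output agrees with the data on Alice. For a NO instance, this happens with probability at least $0.9$. For a YES instance, it happens with probability at most $13/16$, by (2). Repetition separates the two cases. ∎

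**Proof of Theorem 6:** We use the rule of [14, 19] with exactly computed probabilities. Answer the $t$-th query if, given the history, the probability that its answer would produce a breach is at most $\delta/(2t^2)$. This rule is simulatable, and it is private by a union bound.

We will show that, for each $k\le cn/\ln^3n$, the answers to $k$ random queries are a breach with probability $O(n^{-7})$. By Markov's inequality, query $k$ is then the first to be denied with probability $O(k^2n^{-7})$. Summing over $k$ proves the theorem.

The signatures are independent and uniform in $\{0,1\}^k$. Fix $i$, and form $T=\lceil C_1\ln n\rceil$ disjoint groups of $b=\lfloor(n-1)/T\rfloor$ other individuals, where $C_1$ is a large constant. For one group $S$, let

$$\bar h(a)=\big(\mathbb E\,h_{Y_S}(a)^2\big)^{1/2},$$

with the expectation over the signatures in $S$. This function is even, subadditive and invariant under permutations of the coordinates. Apply (1) to $b+1$ random signatures. By symmetry, the average of $\bar h(a)^2$ over $a\in\{0,1\}^k$ is at most $\zeta^2=4k\ln(n+1)/b$.

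Call $w\in\{0,\dots,k\}$ *good* if $\bar h\le4\zeta$ on Boolean vectors of weight $w$. A $\mathrm{Bin}(k,1/2)$ weight is good with probability at least $15/16$. By Chebyshev's inequality, some good weight $w_0$ is within $\sqrt k$ of $k/2$.

Let $1\le u\le\max\{1,\lfloor\sqrt k/2\rfloor\}$. The binomial distribution is unimodal, with largest atom at most $\min\{1/2,1/\sqrt k\}$. It is therefore within total variation distance $1/2$ of its shift by $u$, and so some pair $w,w+u$ are both good. Every Boolean vector of weight $u$ is a difference of vectors of these two weights, and has $\bar h\le8\zeta$.

Except with probability $2n^{-8}$, the weight of $a_i$ is within $2\sqrt{k\ln n}$ of $k/2$. In that case $a_i$ is obtained from a vector of weight $w_0$ by adding or subtracting $O(\sqrt{\ln n})$ vectors of the kind just considered. Thus

$$\bar h(a_i)^2=O(\zeta^2\ln n)=O(C_1k\ln^3n/n)\le1/8,$$

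provided that $c$ is small enough in terms of $C_1$.

Given such an $a_i$, each group independently has $h_{Y_S}(a_i)\le1/2$ with probability at least $1/2$. At least $T/4$ groups do so, except with probability $e^{-T/8}$. For large $C_1$, Lemma 6 now bounds the probability of a breach for $i$ by $O(n^{-8})$. Summing over $i$ gives the required bound. ∎

**Proof of Theorem 7:** The attacker generates $n$ LWE samples with a secret $\sigma$ of her own, and adds $q/2$ to the last coordinate of the first sample. She takes the $k$ binary digits of the $j$-th sample as the signature of individual $j$, and submits the resulting $k$ queries.

If all are answered, she combines the answers with powers of two to obtain the sum modulo $q$ of the samples with $X_j=1$. She subtracts the inner product of $\sigma$ with the first $d$ coordinates from the last coordinate. This leaves

$$X_1\,\frac q2+\sum_jX_je_j\pmod q .$$

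The sum has absolute value at most $nd<q/4$, so she learns $X_1$ with certainty. A private auditor therefore answers all her queries with probability at most $\delta$.

Now consider a distinguisher that is given $n$ samples. It adds $q/2$ in the same place, forms the queries, and runs the auditor on uniform data of its own. It accepts if no query is denied. On LWE samples it accepts with probability at most $\delta$. On uniform samples the queries are independent uniform subsets, because $q$ is a power of two. By the hardness assumption, the auditor answers all of these with probability at most $\delta+o(1)$. ∎
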